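# Constant-Time Decoding Is Hashing: Binary Content-Based Masks in the Cell-Probe Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention decodes in constant time per token from one state, and hashing tokens into buckets keeps this cost while the memory grows. We ask which other routing rules allow constant-time decoding. We consider masks that depend only on the content of the query and the key. Time is counted in memory probes, values fill a word, and outputs must have inverse-polynomial accuracy. In this setting, a binary rule can be decoded in constant time if and only if it is a finite signed sum of hash-equality tests. The decoder may be nonlinear, adaptive, randomized and amortized. Moreover, if it uses time $t$ and a cache of $S<T/16$ value vectors at one sequence length $T$, then the rule has a representation with $O_t(1)$ hash tables and $O_t(S)$ buckets in total.

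The main step is an unconditional lower bound. Every finite rule $M$ with entries in $[-1,1]$ and rank at most $T$ requires time $\Omega(\log\gamma_2(M))-O(1)$ per token, where $\gamma_2$ is the factorization norm. It follows from a dimension-free inequality between $\gamma_2$ and the ranks of random submatrices. The classification combines this bound with the recent structure theorem for idempotent Schur multipliers.

## 1 Introduction

Autoregressive attention answers each query with a weighted sum of earlier values. Softmax attention reads the whole history to do so (Vaswani et al., 2017). Linear attention keeps one running sum, so its cost per token does not depend on the sequence length (Katharopoulos et al., 2020). The price is a memory of fixed size.

Content-based routing separates the size of the memory from the cost of using it. Tokens are sent to buckets, and each query reads only a few of them (Kitaev et al., 2020; Du et al., 2026). SMat-Attention (Anand, Ateyeh, Wang and Soljačić, 2026) proposes richer routing, graded by VC dimension. Keys are labeled by points of $\mathbb F_q^{d-1}$, and a query sees all keys on a hyperplane. After a distant prefix has been tabulated, each token is decoded in constant time from $O(T^{1-1/d})$ cached states.

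That guarantee has a restriction: only keys before a boundary are routed, and recent keys share one state. Hashing needs no boundary. One might hope to remove it with a better data structure, or to find another geometry that does not need it. This leads to a general question: *which routing rules can be applied to the entire history at constant cost per token?*

We answer this question for binary rules that do not depend on position. We work in the cell-probe model of Section 2, which counts memory accesses and assumes word-size values and inverse-polynomial accuracy. We establish the following results.

1. **A lower bound for every rule.** If a finite rule $M$ with entries in $[-1,1]$ and rank at most $T$ is decoded in time $t$ at length $T$, then $\gamma_2(M)\le 2^{O(t+1)}$ (Theorem 1). The constants are absolute. The earlier bound of Larsen (2014) in terms of discrepancy applies to oblivious linear data structures with bounded coefficients. Ours is weaker in size but has none of these restrictions.
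2. **A classification.** A binary rule has constant-time decoders exactly when it is a finite signed sum of hash tests (Theorem 3). This uses Theorem 1 and a theorem of Beke, Goh, Hatami, Jaffe and Naylor (2026).
3. **Hashing is also optimal in memory.** A decoder for a binary rule with time $t$ and cache $S<T/16$ can be replaced by $O_t(1)$ hash tables with $O_t(S)$ buckets in total (Theorem 4).

In the language of data structures, these results determine which set systems support weighted insertions and range sums in constant time. They also show that VC dimension does not decide the matter.

## 2 Preliminaries

We write $\log$ for the base-two logarithm.

**Routing rules.** A *rule* is a matrix $M:X\times Y\to[-1,1]$, where $X$ and $Y$ are finite or countable sets of query labels and key labels. It is *binary* if its entries lie in $\{0,1\}$. The input is an arbitrary sequence of $T$ tokens $(x_i,y_i,v_i)$, with $x_i\in X$, $y_i\in Y$ and $v_i\in\{0,\dots,2^w-1\}^p$. The required outputs are

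$$z_i=\sum_{j\le i}M(x_i,y_j)\,v_j. \tag{1}$$

We always assume that $(T,w,p)$ is *admissible*: $T\ge16$ is a power of two, $w\ge16\log T$ and $p\ge1$.

**Decoders.** We use the cell-probe model (Yao, 1981). Memory consists of $w$-bit cells, whose initial contents do not depend on the values. A *probe* reads one cell and may overwrite it. At step $i$ the decoder receives $v_i$, makes probes adaptively, and outputs $\hat z_i$.

Computation within a step is free. So is access to $i$, to $M$, to a random tape, and to all labels, past and future. Information about values passes between steps only through memory. For every input and every $i$ we require

$$\Pr\big[\|\hat z_i-z_i\|_\infty\le2^{w/4}\big]\ge 2/3.$$

The decoder has *time $t$* if it makes at most $tpT$ probes in expectation on every input. It has *cache $S$* if its memory has at most $Sp$ cells. Both quantities are thus measured in value vectors.

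Equation (1) is the numerator of masked kernel attention with constant features, so our lower bounds apply to any decoder that handles general features. For a binary rule the denominator is at most $T$ and is determined by the labels. The bounds therefore also cover normalized outputs with error $2^{w/8}$.

**The factorization norm.** For finite $M$, let $\gamma_2(M)$ be the least $\gamma$ such that $M(x,y)=\langle\xi_x,\eta_y\rangle$ for Euclidean vectors of length at most $\sqrt\gamma$. For infinite $M$, take the supremum over finite submatrices. This is a norm, and it equals the norm of $M$ as a Schur multiplier (Pisier, 2001, Theorem 5.1).

Given probability measures $\mu,\nu$ on finite sets $X,Y$, we regard a function $A$ on $X\times Y$ as an operator from $L^2(\nu)$ to $L^2(\mu)$. Its singular values are those of the matrix with entries $\sqrt{\mu(x)\nu(y)}A(x,y)$. We write $\|A\|_*$ for their sum and $\|A\|_2^2=\mathbb E\,A(x,y)^2$ for the sum of their squares. We use the dual formula (see Lee, Shraibman and Špalek, 2008)

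$$\gamma_2(M)=\max_{\mu,\nu}\|M\|_*. \tag{2}$$

**Hash representations.** A *hash test* is a rule $\mathbb 1\{f(x)=g(y)\}$, where $f$ and $g$ are partial functions. The test is $0$ if either side is undefined. A *hash representation* with $L$ tests is an identity

$$M(x,y)=\sum_{\ell=1}^L\varepsilon_\ell\,\mathbb 1\{f_\ell(x)=g_\ell(y)\},\qquad\varepsilon_\ell\in\{-1,1\}. \tag{3}$$

A query $x$ *reads* the pairs $(\ell,f_\ell(x))$ and a key $y$ *writes* the pairs $(\ell,g_\ell(y))$. A *bucket* is a pair that is read by some query and written by some key. All other reads and writes can be dropped.

Hash tests are also called blocky matrices. They are exactly the binary matrices with $\gamma_2\le1$ (Livshits, 1995; Katavolos and Paulsen, 2005). Beke et al. (2026) proved that every idempotent Schur multiplier is a finite signed sum of contractive idempotents; see also Levene (2026). In our terms this reads as follows.

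**Theorem A (Beke, Goh, Hatami, Jaffe and Naylor).** *Every binary rule with $\gamma_2(M)<\infty$ has a hash representation.*

## 3 Constant-Time Decoding

### 3.1 Hashed decoders

A representation (3) gives the following standard decoder.

**Algorithm 1: Hashed decoding**

1. Initialize a state $F_{\ell,b}=0$ for every bucket $(\ell,b)$.
2. At step $i$, add $v_i$ to every bucket that $y_i$ writes.
3. Output the sum of $\varepsilon_\ell F_{\ell,b}$ over the buckets that $x_i$ reads.

By (3), the output is exactly $z_i$. Each coordinate of a state fits in two cells. So every step makes at most $4Lp$ probes, and the cache is twice the number of buckets. The decoder is deterministic and looks only at the current labels.

### 3.2 A lower bound for every rule

**Theorem 1 (Decoding time and the factorization norm).** *Let $M$ be a finite rule with entries in $[-1,1]$ and rank at most $T$. If $M$ has a decoder with time $t$ at length $T$, then*

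$$\gamma_2(M)\le\exp\big(10^4(t+1)\big).$$

For an arbitrary rule, the theorem applies to every finite submatrix with at most $T$ columns. We have not optimized the constant.

The proof has two parts. The first is the information-transfer method of Pătraşcu and Demaine (2006). A block of queries must learn enough about the preceding block of values, and the costs for different block lengths add up. To measure these costs, define the *soft rank* of a real matrix $B$ by

$$\rho(B)=\sum_k\min\{1,\sigma_k(B)^2\}\le\operatorname{rank}B.$$

Let $M_N=(M(x_i,y_j))_{i,j\le N}$, where the $x_i\sim\mu$ and $y_j\sim\nu$ are independent, and put

$$\Psi(M;\mu,\nu)=\sum_{N=1,2,4,\dots}\frac{\mathbb E\,\rho(M_N)}{N}.$$

Under the hypotheses of Theorem 1, information transfer gives $\Psi\le8t+3$ (Appendix D). The second part is our main technical result.

**Theorem 2 (Sampling inequality).** *Let $M$ be a finite rule with entries in $[-1,1]$, and let $\mu,\nu$ attain the maximum in (2). Then*

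$$\gamma_2(M)\le\exp\big(2+1088\,\Psi(M;\mu,\nu)\big).$$

The difficulty is that $\gamma_2$ can be large in different ways. It can come from one scale, or from small contributions at many scales, and large singular values can hide smaller ones in a sample. Any loss that grows with the number of scales would make the bound useless at constant time.

We treat all cases with one optimization problem. At each scale we approximate $M$ by a matrix of small trace norm, and we allow rows and columns to be scaled down at a logarithmic price. At an optimum, the residual is bounded and no row or column carries too much of it, so a random sample detects it. The optimal value therefore grows from one scale to the next by at most a constant times $\mathbb E\rho(M_N)/N$. In the limit it is at least a constant times $\log\gamma_2(M)$. The proof is in Appendix C.

**Local windows.** Suppose the weights of pairs with $0\le i-j<W$ in (1) are replaced by arbitrary numbers depending on labels and positions, where $W\ge1$. Then Theorem 1 holds with $t+\log W$ in place of $t$ (Appendix D). Exempting a bounded window therefore does not avoid the lower bound.

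### 3.3 The classification

**Theorem 3 (Constant-time decoding is hashing).** *For a binary rule $M$, the following are equivalent.*

1. *For some $t$, the rule has decoders with time $t$ for admissible triples $(T,w,p)$ with $T$ arbitrarily large.*
2. *$\gamma_2(M)<\infty$.*
3. *$M$ has a hash representation.*
4. *For some $t$ and every admissible $(T,w,p)$, the rule has an exact deterministic decoder that makes at most $tp$ probes in every step and uses only the current labels.*

*Proof.* Assume (1). Given a finite submatrix, choose a decoder whose length $T$ is at least its number of columns. Theorem 1 bounds the norm of the submatrix in terms of $t$ alone, which gives (2). Theorem A gives (3), and Algorithm 1 then gives (4). Clearly (4) implies (1). ∎

### 3.4 Memory-efficient decoding

Architectures such as SMat-Attention let the rule grow with $T$, and aim for constant time together with a sublinear cache. The next theorem covers this regime, since it needs a decoder at only one length.

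**Theorem 4 (Time and cache together).** *There is a function $h$ with the following property. Suppose that, for one admissible triple $(T,w,p)$, a binary rule $M$ has a decoder with time $t$ and cache $S<T/16$. Then $M$ has a hash representation with at most $h(t)$ tests and at most $h(t)S$ buckets.*

For constant $t$, Algorithm 1 therefore matches any such decoder in both time and cache, up to constant factors. The proof is in Appendix E.

## 4 Consequences

**Combining rules.** Binary rules that satisfy Theorem 3 are closed under complement, intersection, union and transposition. Indeed, the constant $1$ is a hash test, and so are the transpose of a hash test and the entrywise product of two of them. Thus constant-time decoders for two rules imply one for their intersection, whatever methods the two decoders use.

**Features and prefill.** Suppose a binary rule satisfies Theorem 3, with $L$ tests. Masked linear attention with $r$-dimensional features $\phi_i,\psi_j$ can be computed by adding $\psi_jv_j^\top$ to the buckets and contracting each read with $\phi_i$. This takes $O(Lrp)$ arithmetic operations per token. After reads and writes are grouped by bucket, segmented prefix sums compute all outputs with $O(LTrp)$ operations and logarithmic depth. So for these rules, constant-time sequential decoding implies parallel prefill with linear arithmetic work.

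**Hyperplane routing needs its boundary.** Let $C$ be the incidence matrix of affine hyperplanes and points in $\mathbb F_q^{d-1}$, with $d\ge3$. Counting hyperplanes through one point and through two points gives

$$C^\top C=q^{d-2}I+\frac{q^{d-2}-1}{q-1}\mathbf 1\mathbf 1^\top.$$

Hence $C$ has $q^{d-1}$ singular values of size at least $q^{(d-2)/2}$. It has at most $2q^{d-1}$ rows, so (2) gives $\gamma_2(C)\ge q^{(d-2)/2}/\sqrt2$. For fixed $d\ge3$ and the SMat scaling $q=\Theta(T^{1/d})$, applying this rule to the whole history costs $\Omega(\log T)$ per token. For $d=2$ the rule is a single hash test.

**Multi-probe routing.** Let labels be $k$-bit codes with $2^k\le T$, and let a query see all keys within Hamming distance one. The eigenvalues of this rule are $1+\sum_{i\le k}s_i$ for $s\in\{-1,1\}^k$. By (2), $\gamma_2=\Omega(\sqrt k)$, so decoding needs time $\Omega(\log k)-O(1)$.

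**VC dimension.** A rule in which each key has one bucket and each query reads any set of at most $d$ buckets has VC dimension $d$, provided there are at least $d$ buckets. It has a representation with $d$ tests. In contrast, $\mathbb 1\{y\le x\}$ on $\mathbb N$ has VC dimension one and infinite $\gamma_2$, so it has no constant-time decoder. This last rule is the partial-sums problem. For it Theorem 1 gives only $\Omega(\log\log T)$, whereas Pătraşcu and Demaine (2006) prove a logarithmic bound.

## 5 Conclusion and Future Work

For binary content-based masks in our model, constant-time decoding is equivalent to a bounded factorization norm, and hence to signed hashing. Nonlinear states, adaptive addressing, randomization and periodic rebuilding do not enlarge the class.

The results have limits. They do not cover general position-dependent masks or decoders with only constant relative accuracy. The model does not charge for evaluating hash functions, and we do not show that they are efficiently computable. Our bound on $h$ is very large.

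Two questions stand out. For real-valued rules we prove only that bounded $\gamma_2$ is necessary. Is every such rule with an exact constant-time decoder a finite sum of terms $\phi(x)\psi(y)\mathbb 1\{f(x)=g(y)\}$? This is bounded spiky rank in the sense of Hambardzumyan et al. (2026). Second, can the logarithm in Theorem 1 be improved? A bound of $\omega(\log^2\gamma_2)$, applied to Hadamard matrices, would exceed the $\Omega((\log n/\log\log n)^2)$ bounds reached by current dynamic cell-probe methods (Larsen, 2012; Ko, 2026).

---

**Outline of the Appendices.**

- Appendix A discusses related work.
- Appendix B gives auxiliary lemmas.
- Appendix C proves the sampling inequality, Theorem 2.
- Appendix D proves the decoding lower bound, Theorem 1.
- Appendix E proves the cache theorem, Theorem 4.

## A Related Work

**Structured masks.** Dao and Gu (2024, Appendix C.2) show that masks given by a recurrence of bounded order are semiseparable. That result concerns a bounded state, while we allow unbounded memory and bound only the accesses to it. Anand et al. (2025) multiply a preprocessed matrix of VC dimension $d$ by a vector in $\widetilde O(T^{2-1/d})$ time, and Abboud et al. (2026) show that this is nearly optimal under the OMv conjecture. In those works the whole vector is available at once, as in prefill.

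**Range searching.** Fredman (1982) describes oblivious linear data structures as sparse matrix factorizations. Larsen (2014) bounds their cost below in terms of discrepancy when the coefficients are bounded. In that model the data structure is itself a factorization with short vectors, so the link to $\gamma_2$ is direct. A general decoder supplies no factorization, and Theorem 2 serves to construct one.

**Cell-probe lower bounds.** Appendix D follows Pătraşcu and Demaine (2006), with adjustments for approximate and erroneous outputs. Their method has been applied to many individual problems, including online convolution (Clifford and Jalsenius, 2011). Theorem 2 shows that it gives a superconstant bound for every bounded rule of infinite factorization norm. It also identifies a hard distribution, namely independent labels drawn from the optimal measures in (2).

**Blocky matrices and reweighting.** Hambardzumyan, Hatami and Hatami (2023) studied sums of blocky matrices and connected them to the question of Katavolos and Paulsen that Theorem A answers. We use that theorem as a black box, and only in Theorems 3 and 4. Appendix C uses singular value thresholding (Cai et al., 2010). The idea of scaling down rows so that uniform sampling succeeds appears in Cohen et al. (2015).

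## B Auxiliary Lemmas

We use two properties of the soft rank, both immediate from the min-max principle. Multiplying by a contraction on either side does not increase $\rho$. Adding a matrix of rank $m$ changes $\rho$ by at most $m$.

We write $B_I$ for the rows of $B$ indexed by $I$. The next lemma is the usual maximal-volume argument (Goreinov et al., 1997).

**Lemma 1.** *If $B$ has at most $T$ rows and $\sigma_k(B)\ge\theta>0$, then some set $I$ of $k$ rows satisfies $\sigma_k(B_I)\ge\theta/T$.*

*Proof.* Let the columns of $Q$ be the top $k$ left singular vectors, and choose $I$ to maximize $|\det Q_I|$. By Cramer's rule, all entries of $QQ_I^{-1}$ lie in $[-1,1]$. Hence $\|Q_I^{-1}\|=\|QQ_I^{-1}\|\le T$. Since $BB^\top\succeq\theta^2QQ^\top$, we have $B_IB_I^\top\succeq\theta^2Q_IQ_I^\top$, and the claim follows. ∎

**Lemma 2.** *Let $B$ have at most $T$ rows and $n\le T$ columns, and let $k$ be the number of its singular values that are at least $1/T$. Let $V$ be uniform in $\{0,\dots,2^w-1\}^{n\times p}$. There is a set $I_0$ of $k$ rows such that, for every $I\subseteq I_0$ and every $Z\in\mathbb R^{I\times p}$,*

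$$\Pr\big[\text{every entry of }B_IV-Z\text{ has size at most }2^{w/4}\big]\le2^{-pw|I|/2}.$$

*Proof.* Lemma 1 gives $I_0$ with $\sigma_k(B_{I_0})\ge T^{-2}$. For nonempty $I\subseteq I_0$, the matrix $B_IB_I^\top$ is a principal submatrix of $B_{I_0}B_{I_0}^\top$, so $\sigma_{|I|}(B_I)\ge T^{-2}$. Lemma 1 applied to $B_I^\top$ gives a set $J$ of $|I|$ columns such that the square matrix $B_{I,J}$ has least singular value at least $T^{-3}$.

Consider one column of $V$ and fix its entries outside $J$. If two choices of the entries in $J$ both satisfy the condition, their difference $\delta$ has $\|B_{I,J}\delta\|_2\le2\cdot2^{w/4}\sqrt T$. So $\|\delta\|_\infty\le2\cdot2^{w/4}T^{7/2}$. The number of possibilities for each entry in $J$ is therefore at most

$$2\cdot2^{w/4}T^{7/2}+1\le2^{w/4}T^4\le2^{w/2}.$$

The column satisfies the condition with probability at most $2^{-w|I|/2}$, and the $p$ columns are independent. ∎

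## C The Sampling Inequality

Restrict $X$ and $Y$ to the supports of $\mu$ and $\nu$. For functions $\alpha:X\to[0,\infty)$ and $\beta:Y\to[0,\infty)$, put

$$A(x,y)=e^{-(\alpha(x)+\beta(y))/2}M(x,y).$$

For $s>0$ define

$$\Phi(s)=\min_{\alpha,\beta,K}\Big\{\mathbb E_\mu\alpha+\mathbb E_\nu\beta+2\|K\|_*+s\|A-K\|_2^2\Big\}, \tag{4}$$

where $K$ ranges over real functions on $X\times Y$. The objective is continuous and has compact sublevel sets, so the minimum is attained.

Fix a minimizer and let $R=A-K$. Take a singular value decomposition $A(x,y)=\sum_k\sigma_ka_k(x)b_k(y)$ with $\sigma_1\ge\sigma_2\ge\cdots$, where the $a_k$ are orthonormal in $L^2(\mu)$ and the $b_k$ in $L^2(\nu)$. For fixed $A$, the unique optimal $K$ is obtained by soft thresholding (Cai et al., 2010, Theorem 2.1). Thus

$$K=\sum_k(\sigma_k-1/s)_+\,a_k\otimes b_k,\qquad R=\sum_k\min\{\sigma_k,1/s\}\,a_k\otimes b_k. \tag{5}$$

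Let $m$ be the number of $\sigma_k$ exceeding $1/s$, so that $K$ has rank $m$. Write $a(x)=(a_1(x),\dots,a_m(x))^\top$, and define $b(y)$ likewise.

**Lemma 3 (Structure of a minimizer).** *For all $x$ and $y$,*

$$\mathbb E_{y'}R(x,y')^2\le\frac1s,\qquad\mathbb E_{x'}R(x',y)^2\le\frac1s,\qquad|a(x)|^2,\ |b(y)|^2\le s,\qquad|R(x,y)|\le2.$$

*Proof.* Increasing one value $\alpha(x)$ while keeping everything else fixed is feasible. So the derivative of the objective in this direction is nonnegative:

$$\mu(x)\big(1-s\,\mathbb E_y[R(x,y)A(x,y)]\big)\ge0.$$

Now use (5) and the identity $s\sigma\min\{\sigma,1/s\}=(\sigma-1/s)_++s\min\{\sigma,1/s\}^2$. We get

$$\sum_k(\sigma_k-1/s)_+\,a_k(x)^2+s\,\mathbb E_yR(x,y)^2\le1. \tag{6}$$

The same inequality holds for columns. Both terms in (6) are nonnegative, which proves the first two claims. By (5), $\mathbb E_yR(x,y)^2\ge|a(x)|^2/s^2$, so $|a(x)|^2\le s$. Similarly $|b(y)|^2\le s$.

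Finally, Cauchy–Schwarz and the first term of (6), for the row $x$ and the column $y$, give $|K(x,y)|\le1$. Since $|A(x,y)|\le1$, we have $|R(x,y)|\le2$. ∎

**Lemma 4 (A sample detects the residual).** *If $N=16s$ is an integer, then*

$$s^2\|R\|_2^2\le4\,\mathbb E\rho(M_N).$$

*Proof.* Put $D=s^2\|R\|_2^2$. A subscript $N$ denotes the restriction of a function to the sample that defines $M_N$. The matrix $A_N$ is obtained from $M_N$ by diagonal contractions, so $\rho(M_N)\ge\rho(A_N)$. We prove two lower bounds on $\mathbb E\rho(A_N)$.

**The residual.** We have $\mathbb E\|R_N\|_F^2=N^2\|R\|_2^2=256D$. Expand

$$\operatorname{tr}(R_NR_N^\top)^2=\sum_{i,i',j,j'}R(x_i,y_j)R(x_{i'},y_j)R(x_{i'},y_{j'})R(x_i,y_{j'}).$$

There are three kinds of terms.

- If $i\ne i'$ and $j\ne j'$, the expectation is the sum of the fourth powers of the singular values of $R$. By (5) it is at most $\|R\|_2^2/s^2$. There are at most $N^4$ such terms.
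- If $i=i'$ and $j\ne j'$, the expectation is $\mathbb E_x(\mathbb E_yR^2)^2\le\|R\|_2^2/s$ by Lemma 3. The case $i\ne i'$, $j=j'$ is symmetric. Together there are at most $2N^3$ such terms.
- If $i=i'$ and $j=j'$, the expectation is $\mathbb ER^4\le4\|R\|_2^2$. There are $N^2$ such terms.

Hence $\mathbb E\operatorname{tr}(R_NR_N^\top)^2\le(256+32+4)N^2\|R\|_2^2=292\cdot256D$.

For $u\ge0$ we have $u-u^2/4\le\min\{1,u\}$. Apply this with $u=\sigma^2/146$ to each singular value $\sigma$ of $R_N$. This gives

$$\mathbb E\rho(R_N)\ge256D\Big(\frac1{146}-\frac{292}{4\cdot146^2}\Big)=\frac{256}{292}D\ge\frac78D.$$

Since $A_N-R_N=K_N$ has rank at most $m$,

$$\mathbb E\rho(A_N)\ge\tfrac78D-m. \tag{7}$$

**The large singular values.** We next show that

$$\mathbb E\rho(A_N)\ge\tfrac25m. \tag{8}$$

We may assume $m\ge1$. Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ and $R'=\sum_{k>m}\sigma_k\,a_k\otimes b_k$. Let $U$ and $V$ be the $N\times m$ matrices with rows $a(x_i)^\top/\sqrt N$ and $b(y_j)^\top/\sqrt N$. Then $A_N=NU\Sigma V^\top+R'_N$. With $G=U^\top U$ and $H=V^\top V$,

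$$U^\top A_NV=NG\Sigma H+\Xi,\qquad\Xi=\frac1N\sum_{i,j}R'(x_i,y_j)\,a(x_i)b(y_j)^\top.$$

The matrix $G$ is an average of $N$ independent matrices $a(x_i)a(x_i)^\top$, each with mean the identity. Since $\mathbb E|a(x)|^2=m$, Lemma 3 gives

$$\mathbb E\|G-I\|_F^2\le\frac{\mathbb E|a(x)|^4}N\le\frac{sm}N=\frac m{16}.$$

The same holds for $H$. Let $\kappa$ be the total number of eigenvalues of $G$ and $H$ below $1/2$. Each contributes at least $1/4$ to one of these squared norms, so $\mathbb E\kappa\le m/2$.

Orthogonality gives $\mathbb E_x[a(x)R'(x,y)]=0$ for every $y$, and $\mathbb E_y[R'(x,y)b(y)]=0$ for every $x$. So distinct summands of $\Xi$ are orthogonal in expectation. Also $\mathbb E_yR'(x,y)^2\le\mathbb E_yR(x,y)^2\le1/s$, by (5) and Lemma 3. Therefore

$$\mathbb E\|\Xi\|_F^2=\mathbb E\big[|a(x)|^2R'(x,y)^2|b(y)|^2\big]\le s\cdot\frac1s\cdot\mathbb E|a(x)|^2=m.$$

Let $G^\flat$ invert $G$ on its eigenspaces with eigenvalue at least $1/2$, and vanish on the others. Define $H^\flat$ in the same way. Both have norm at most $2$. Since $G^\flat GG^\flat=G^\flat$, we have $\|UG^\flat\|\le\sqrt2$, and likewise $\|VH^\flat\|\le\sqrt2$. So $\rho(A_N)\ge\rho(Z)$, where

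$$Z=\tfrac12(UG^\flat)^\top A_N(VH^\flat)=\tfrac N2(G^\flat G)\Sigma(HH^\flat)+\tfrac12G^\flat\Xi H^\flat.$$

The matrices $G^\flat G$ and $HH^\flat$ are projections whose kernels have total dimension $\kappa$. So the first term differs from $\frac N2\Sigma$ by a matrix of rank at most $\kappa$. It therefore has at least $m-\kappa$ singular values of size at least $N/(2s)=8$.

The second term has Frobenius norm at most $2\|\Xi\|_F$. So at most $4\|\Xi\|_F^2/49$ of its singular values exceed $7$. By Weyl's inequality, $Z$ has at least $m-\kappa-4\|\Xi\|_F^2/49$ singular values of size at least $1$. Taking expectations gives $\mathbb E\rho(Z)\ge m(1/2-4/49)$, which proves (8).

Combining (7) and (8) gives $\frac78D\le\frac72\,\mathbb E\rho(A_N)$, as required. ∎

**Proof of Theorem 2.** Write $\Psi=\Psi(M;\mu,\nu)$ and $\gamma=\gamma_2(M)=\|M\|_*$.

**Upper bound on $\Phi$.** The choice $\alpha=\beta=0$, $K=0$ shows that $\Phi(1/16)\le1/16$. Let $s=N/16$ with $N$ a power of two. Use the minimizer for $s$ as a candidate for $2s$. By Lemma 4,

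$$\Phi(2s)\le\Phi(s)+s\|R\|_2^2\le\Phi(s)+64\,\frac{\mathbb E\rho(M_N)}N.$$

Summing over scales shows that, for every such $s$,

$$\Phi(s)\le\Phi^*:=\tfrac1{16}+64\Psi.$$

**From $\Phi$ to $\gamma_2$.** Take a minimizer for such an $s$, and let

$$X_0=\{x:\alpha(x)\le16\Phi^*\},\qquad Y_0=\{y:\beta(y)\le16\Phi^*\}.$$

By Markov's inequality, the complements of $X_0$ and $Y_0$ each have measure at most $1/16$.

An optimal factorization of $M$ shows that $\|M\mathbb 1_{E\times F}\|_*\le\gamma\sqrt{\mu(E)\nu(F)}$ for all sets $E$ and $F$. This is because the trace norm of a product is at most the product of the Hilbert–Schmidt norms. So the parts of $M$ on $(X\setminus X_0)\times Y$ and on $X_0\times(Y\setminus Y_0)$ each have trace norm at most $\gamma/4$. It follows that $\|M\mathbb 1_{X_0\times Y_0}\|_*\ge\gamma/2$.

This last matrix is obtained from $A$ by two diagonal scalings, each of norm at most $e^{8\Phi^*}$. By (4) and (5), $\|K\|_*\le\Phi^*/2$ and $\|R\|_*\le|X|/s$. Hence

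$$\frac\gamma2\le e^{16\Phi^*}\|A\|_*\le e^{16\Phi^*}\Big(\frac{\Phi^*}2+\frac{|X|}s\Big).$$

Letting $s\to\infty$ gives $\gamma\le\Phi^*e^{16\Phi^*}\le e^{17\Phi^*}\le\exp(2+1088\Psi)$. ∎

## D The Decoding Lower Bound

Fix a decoder and all labels, and draw the values independently and uniformly. Consider two adjacent time intervals, a left one and a right one. Their *block* is the matrix $B=(M(x_i,y_j))$ with $i$ in the right interval and $j$ in the left interval. Let $k(B)$ be the number of its singular values that are at least $1/T$.

The *context* consists of the random tape and all values outside the left interval. A *transcript* is a bit string determined by the run, with two properties for each fixed context. Its possible values form a prefix-free set, and it determines the decoder's outputs on the right interval.

**Lemma 5.** *Every transcript has expected length at least $0.3\,pw\,k(B)$.*

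*Proof.* Put $k=k(B)$ and take $I_0$ from Lemma 2. Append $k$ bits that specify the set $I\subseteq I_0$ of steps whose outputs meet the error tolerance. Call the resulting string $\omega$. Its possible values are again prefix-free for each context. Since $I_0$ depends only on the labels, correctness gives $\mathbb E|I|\ge2k/3$.

Fix the context, and let $V$ be the matrix of values in the left interval. The true outputs on the right interval equal $BV$ plus a fixed matrix. A given string $\omega_0$ determines a set $I(\omega_0)$ and the decoder's outputs on it. So Lemma 2 gives

$$\Pr[\omega=\omega_0\mid\text{context}]\le2^{-pw|I(\omega_0)|/2}.$$

The expected length of a prefix-free code is at least its entropy. Averaging over contexts gives $\mathbb E|\omega|\ge\frac{pw}2\mathbb E|I|\ge pwk/3$. Subtract the $k$ appended bits and use $pw\ge64$. ∎

**Proof of Theorem 1.** Let $\mu,\nu$ attain (2). Draw all query labels from $\mu$ and all key labels from $\nu$, independently. Build the complete binary tree on the $T$ steps. The two children of an internal node $u$ form a left and a right interval, with block $B_u$.

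Call a probe a *transfer at $u$* if it is made in the right interval and the previous probe to the same cell was made in the left interval. Each probe is a transfer at no more than one node, namely the lowest common ancestor of those two steps.

Define a string for $u$ by going through the probes of the right interval in order. For each probe, write one bit saying whether it is a transfer at $u$. If it is, also write the $w$ bits that it reads.

Given the labels, the context and this string, we can simulate the right interval. A transfer is answered from the string. Any other probe reads a cell that was last probed inside the right interval, or before the left interval, or never. In each case its content is known. The simulation reads the string from left to right and stops exactly at its end, so the possible strings are prefix-free. The string is therefore a transcript.

Each probe contributes at most $\log T$ flag bits and at most $w$ content bits to all transcripts together. By Lemma 5,

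$$0.3\,pw\sum_u\mathbb E\,k(B_u)\le(w+\log T)\,tpT\le\tfrac{17}{16}wtpT.$$

Hence $\sum_u\mathbb E\,k(B_u)\le4tT$.

For each $N=1,2,4,\dots,T/2$, there are $T/(2N)$ nodes whose children have length $N$. Their blocks are distributed as $M_N$, and $\rho(B_u)\le k(B_u)+N/T^2$. Summing over these powers of two gives

$$\sum_{N<T}\frac{\mathbb E\rho(M_N)}N\le8t+\frac{\log T}{T^2}\le8t+1. \tag{9}$$

The terms with $N\ge T$ contribute at most $2\operatorname{rank}(M)/T\le2$. Thus $\Psi\le8t+3$, and Theorem 2 gives

$$\gamma_2(M)\le\exp\big(2+1088(8t+3)\big)\le\exp\big(10^4(t+1)\big).\qquad∎$$

**Local windows.** Lemmas 2 and 5 hold for any real block determined by labels and positions. Changing the weights with $i-j<W$ changes at most $\min\{N,W\}$ rows of each block, and hence changes its soft rank by at most that much. This adds at most $\sum_N\min\{1,W/N\}\le\log W+3$ to the right side of (9). The same calculation then gives $\gamma_2(M)\le\exp(10^4(t+\log W+1))$.

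## E The Cache Bound

For an infinite rule, rank means the supremum of the ranks of its finite submatrices.

**Lemma 6.** *If a binary rule $M$ has a decoder with cache $S<T/16$, then $\operatorname{rank}M\le8S$.*

*Proof.* Let $n=\min\{\operatorname{rank}M,T/2\}$, and choose a nonsingular $n\times n$ submatrix. Its determinant has absolute value at least $1$, and its singular values are at most $T$. So at least $n/2$ of them are at least $1/T$.

Place its key labels in the first half of the sequence and its query labels in the second half. Fill in the other labels arbitrarily. The block $B$ of the two halves contains this submatrix, so $k(B)\ge n/2$.

The memory after the first half is a transcript of fixed length at most $Spw$. Lemma 5 gives $0.3\,n/2\le S$, so $n\le8S<T/2$. Hence $n=\operatorname{rank}M$. ∎

**Lemma 7 (Pruning buckets).** *If a finite matrix $M$ has a hash representation with $L$ tests, then it has one with $L$ tests and at most $(L+1)^L\operatorname{rank}M$ buckets.*

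*Proof.* We prove the following statement by induction on $k$. Let an integer matrix $P$ of rank at most $n$ be represented as in (3), with each query making at most $k$ reads. Then one can delete reads, without changing $P$, so that at most $((L+1)^k-1)n$ buckets remain. Deleting a read means removing a query from the domain of some $f_\ell$. The lemma is the case $k=L$.

For $k=0$ there are no buckets. Let $k\ge1$. First delete all reads of queries whose row of $P$ is zero. Choose at most $n$ keys whose columns span the column space, and let $\mathcal C$ be the set of pairs they write. Then $|\mathcal C|\le Ln$. Every nonzero row is nonzero in one of the chosen columns, so its query reads a pair in $\mathcal C$.

Write $P=P_{\mathcal C}+P'$, where $P_{\mathcal C}$ is the contribution of the reads of pairs in $\mathcal C$, and $P'$ is the contribution of the other reads. Each pair contributes a matrix of rank at most one, so $\operatorname{rank}P'\le(L+1)n$. In the representation of $P'$, each query makes at most $k-1$ reads.

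Apply the induction hypothesis to $P'$, and then restore the reads of pairs in $\mathcal C$. The result represents $P$ by a subset of its original reads. Its number of buckets is at most

$$Ln+\big((L+1)^{k-1}-1\big)(L+1)n=\big((L+1)^k-1\big)n.\qquad∎$$

**Proof of Theorem 4.** We first record the uniform form of Theorem A. For each $\gamma$ there is a number $L(\gamma)$ such that every finite binary matrix with $\gamma_2\le\gamma$ has a representation with at most $L(\gamma)$ tests. Otherwise, take such matrices that need more and more tests, and form their block-diagonal sum. Placing their factorizations in orthogonal subspaces shows that the sum has $\gamma_2\le\gamma$. Theorem A gives it a hash representation, which restricts to every block. This is a contradiction.

Now let $M$ be as in the theorem. By Lemma 6, $\operatorname{rank}M\le8S<T$. A binary matrix of finite rank has finitely many distinct rows and columns, because a row is determined by its entries in a column basis, and likewise for columns. So after merging duplicates we may assume that $M$ is finite.

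Theorem 1 gives $\gamma_2(M)\le\exp(10^4(t+1))$. Hence $M$ has a representation with at most $L=L(\exp(10^4(t+1)))$ tests. By Lemma 7 it has one with at most $L$ tests and at most $8(L+1)^LS$ buckets. The theorem holds with $h(t)=8(L+1)^L$. ∎
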